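# Nonparametric forecasting of locally stationary autoregressions of large order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step forecasting in the model $Y_t=m(t/T,Y_{t-1},\dots,Y_{t-d})+\varepsilon_t$ for orders $d\le T/\log^3T$. The function $m$ is bounded, Lipschitz in time, and $L$-Lipschitz in the lags for the maximum norm. The errors are i.i.d. with mean zero and finite positive variance. No additivity, sparsity or decay over the lags is assumed. We show that the time-averaged minimax excess risk tends to zero uniformly in $d$ if and only if three conditions hold: $L<1$, the support of the errors is an interval, and their sample extremes obey a law of large numbers. For $L<1$, log-concave errors and $d\ge120\log T$, the risk equals $(\mathbb E\max_{j\le d}|\varepsilon_j|/\log T)^2$ up to powers of $\log\log T$. For $L>1$ and $d$ above a large multiple of $\log T$, no forecast is asymptotically better in the worst case than the constant zero.

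## 1. Introduction

Locally stationary models, in the sense of Dahlhaus [9], describe series whose dynamics drift slowly. Vogt [20] developed a nonparametric theory for them. Its leading example is the time-varying nonlinear autoregression (tvNAR)

$$Y_t=m\Big(\frac tT,X_t\Big)+\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),\qquad t=1,\dots,T. \tag{1}$$

Two kinds of restriction on $m$ appear in [20]. A contraction condition makes the process locally stationary. Additivity is then imposed to escape the curse of dimensionality, because the squared error of the unrestricted kernel estimate has order $T^{-4/(d+5)}$. This expression no longer tends to zero once $d$ is of order $\log T$.

Later work has mostly kept the two restrictions apart. Phandoidaen and Richter [17] and Kurisu, Fukami and Koike [16] obtain fast rates from compositional structure. Hong and Linton [14] allow infinitely many lags, downweight the distant ones, and obtain logarithmic rates. Ziemann, Sandberg and Matni [21] bound the risk for stable systems by the metric entropy of the function class. For the class of all contractions, the uniform entropy is exponential in $d$.

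We ask how much contraction achieves on its own. Suppose that $m$ is bounded, Lipschitz in time and $L$-Lipschitz in the lags for the maximum norm, and that $d\le T/\log^3T$. Section 3 gives upper and lower bounds on the minimax forecasting risk for $L<1$ and any error distribution with finite variance. For log-concave errors and $d\ge120\log T$, they show that the risk is

$$\Big(\frac{\mathbb E\max_{j\le d}|\varepsilon_j|}{\log T}\Big)^2$$

up to powers of $\log\log T$. The order thus enters only through the largest of $d$ errors. With Gaussian errors, all these models can be forecast consistently even when $d=T^{0.99}$. With Laplace errors, this fails already for $d=T^{0.01}$. Section 4 shows that the threshold $L=1$ is sharp. Section 5 determines exactly which pairs of $L$ and error distribution allow consistency uniformly in the order.

The closest precedents concern independent data. Austin [2], following Friedgut [11], showed that Lipschitz functions for the maximum metric on connected, locally connected compact product spaces are close to functions of few coordinates. Bobkov and Houdré [5] relate concentration in this metric to the tails of the marginal law. Bizeul and Klartag [4] obtain minimax rates for Euclidean Lipschitz functions under log-concave designs, and Biau [3] uses influences for monotone regression on the discrete cube. Our covering bounds use a variant of the Fourier concentration theorem of Kelman, Kindler, Lifshitz, Minzer and Safra [15].

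These results do not apply directly to (1). The coordinates of $X_t$ are dependent, their law is determined by the unknown $m$, and the independent variables $\varepsilon_t$ are unobserved. The difference matters: with independent coordinates the Lipschitz constant only sets a scale, whereas in (1) it causes a phase transition.

## 2. The forecasting problem

### 2.1. Assumptions

Fix $M,L>0$. Let $\mathcal M_d(L)$ be the class of functions $m:[0,1]\times\mathbb R^d\to\mathbb R$ such that

- **(M1)** $|m(u,x)|\le M$;
- **(M2)** $|m(u,x)-m(v,x)|\le M|u-v|$;
- **(M3)** $|m(u,x)-m(u,y)|\le L\|x-y\|_\infty$.

Throughout the paper we assume:

- **(E)** The $\varepsilon_t$ are i.i.d. Their law $\nu$ does not depend on $T$ and has mean zero and finite positive variance.

For smooth $m$, condition (M3) says that $\sum_j|\partial_jm(u,x)|\le L$ at every point. The lags that matter may therefore change with $u$ and $x$. With $L<1$, the condition is weaker than the common requirement $\sum_j\sup|\partial_jm|<1$ (cf. [10]). It admits, for instance, multiples of maxima and medians of arbitrary sets of lags. Stability conditions in the maximum norm are classical [1].

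In [20], the derivatives need only be small outside a bounded box. Our upper bound extends to that situation when $\nu$ has unbounded support and $d$ exceeds a large multiple of $\log T$; see Remark B.1. Unlike [20], we exclude conditional heteroskedasticity.

### 2.2. The minimax risk

A forecast $\hat Y_t$ is a function of $X_1,Y_1,\dots,Y_{t-1}$. Define

$$R_{T,d}(L)=\inf_{\hat Y}\ \sup_{m\in\mathcal M_d(L),\,X_1\in\mathbb R^d}\ \frac1T\sum_{t=1}^T\mathbb E\Big(\hat Y_t-m\Big(\frac tT,X_t\Big)\Big)^2 .$$

This is the excess mean squared forecast error over an oracle that knows $m$. The zero forecast shows that $R_{T,d}(L)\le M^2$.

We write $\ell=\log\log T$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$, $M$ and $\nu$.

## 3. Contractive models

### 3.1. A modulus of the error distribution

Let $Q$ be the quantile function of $\nu$, and put

$$H(p)=p\log\frac1p+(1-p)\log\frac1{1-p},\qquad \varrho(p,q)=\Big|\int_p^q\frac{ds}{H(s)}\Big| .$$

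For $D\ge4$, define

$$\Delta_T(D)=\sup\Big\{Q(q)-Q(p):\ \frac1D\le p\le q\le1-\frac1D,\ \ \varrho(p,q)\le\frac1{\log T}\Big\}.$$

Subdividing an interval gives

$$|Q(q)-Q(p)|\le\Delta_T(D)\,\big(1+\varrho(p,q)\log T\big)\qquad\text{for }p,q\in[1/D,1-1/D]. \tag{2}$$

Since $\nu$ is nondegenerate, (2) implies $\Delta_T(D)\ge c/\log T$ for all large $D$.

### 3.2. Minimax rates

**Theorem 3.1.** *Let $L<1$. For all sufficiently large $T$ and all $d\le T/\log^3T$, the following hold.*

*(i) There is a forecast, not depending on $\nu$, which shows that*
$$R_{T,d}(L)\le C\ell^4\,\Delta_T(d\log^6T)^2 .$$

*(ii) If $d\ge120\log T$, then*
$$R_{T,d}(L)\ge c\min\Big\{1,\ \Delta_T\Big(\frac d{30\log T}\Big)^2\Big\}.$$

The lower bound uses only time-invariant functions. Wherever the two bounds match, time variation therefore costs at most a power of $\ell$.

**Corollary 3.1.** *Let $L<1$, let $T$ be large and let $120\log T\le d\le T/\log^3T$. If $\nu$ has a log-concave density, then*

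$$c\,\ell^{-4}\Big(\frac{\mathbb E\max_{j\le d}|\varepsilon_j|}{\log T}\Big)^2\le R_{T,d}(L)\le C\ell^{6}\Big(\frac{\mathbb E\max_{j\le d}|\varepsilon_j|}{\log T}\Big)^2 .$$

*If the density is proportional to $e^{-|x|^\alpha}$ with $\alpha\ge1$, or is uniform ($\alpha=\infty$), and $d\ge\log^2T$, then*

$$c\,\frac{(\log d)^{2/\alpha}}{\log^2T}\le R_{T,d}(L)\le C\ell^4\,\frac{(\log d)^{2/\alpha}}{\log^2T}.$$

The upper bound is proved in three steps. First, contraction makes the conditional mean, locally in time, a Lipschitz function of past errors. Second, we express the errors through independent binary digits. These functions then have small total influence, and finitely many of them approximate all the others with high probability.

The third step deals with the fact that the errors are unobserved. A good approximation yields a model $g'$ whose path, driven by the same errors, is close to the observed path at most times. Yet $g'(X_t)$ can be a poor forecast, since one badly approximated lag out of $d$ can spoil it. We therefore aggregate over pairs consisting of a model and a sparse sequence of corrections to the data. The counting behind this step is the one that makes entropy continuous in Ornstein's $\bar d$-distance; see [18].

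## 4. Models without contraction

For $L>1$, logarithmically many lags suffice to make forecasting impossible.

**Theorem 4.1.** *Let $d=d_T\le T$. Suppose that either*

*(a) $L>1$ and $d\ge C\log T$ with $C$ sufficiently large, or*

*(b) $L=1$ and $d^3/(T^2\log T)\to\infty$.*

*Then $R_{T,d}(L)\to M^2$.*

The proof stores a random sequence of signs in $m$. From the last $d$ observations, $m$ recognizes the current position in the sequence and returns the next sign. This mechanism is familiar from associative memories for sequences [19].

The construction chooses the initial values. The next result shows that, for $L>1$ and Gaussian errors, the conclusion does not depend on this freedom.

**Theorem 4.2.** *Let $L>1$, let $\nu$ be Gaussian, and let $C\log T\le d\le T$ with $C$ sufficiently large. Restrict the supremum in $R_{T,d}(L)$ to time-invariant $m$, with $X_1$ drawn from the unique stationary distribution. The resulting minimax risk still tends to $M^2$.*

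## 5. Consistency uniformly in the order

Consider the following condition.

- **(G)** $Q$ is continuous on $(0,1)$, and both $Q(2p)-Q(p)$ and $Q(1-p)-Q(1-2p)$ tend to zero as $p\to0$.

Continuity of $Q$ means that the support of $\nu$ is an interval. The limits are Gnedenko's condition [12] for the sample maximum and minimum to be within $o_p(1)$ of deterministic sequences. Gaussian and uniform laws satisfy (G). Laplace, logistic, Student and lattice laws do not.

**Theorem 5.1.** *The following statements are equivalent.*

*(a) $L<1$ and (G) holds.*

*(b) $\sup_{d\le T/\log^3T}R_{T,d}(L)\to0$.*

*(c) $R_{T,\lfloor T^a\rfloor}(L)\to0$ for every $a\in(0,1)$.*

The implication from (a) to (b) needs an argument beyond Theorem 3.1, because $\Delta_T$ may tend to zero too slowly to absorb the factor $\ell^4$.

## 6. Concluding remarks

For the classes considered here, and under (G), contraction alone makes autoregressions of almost any order learnable. The rates are logarithmic, so structure such as additivity is still needed for polynomial rates.

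Several questions remain open. Our bounds differ by powers of $\log\log T$ for log-concave errors, and possibly by more for heavy or irregular tails. The case $L=1$ is settled only for large orders. The risk is an average over time, and we do not bound the error at a single date. Finally, our forecast aggregates a very large family and is not computationally practical.

## Appendix A: From coverings to forecasts

In Appendices A and B, we assume that $L<1$, $d\le T/\log^3T$ and $T$ is large. Put

$$\bar L=\frac L{1-L},\qquad k=\Big\lceil\frac{\ell}{\log(1/L)}\Big\rceil,\qquad n=kd .$$

Then $L^k\le1/\log T$ and $n+2d\le T/\log^2T$. We write $\mu_t=m(t/T,X_t)$.

### Preliminaries

Let $\mathcal G$ be the set of time-invariant members of $\mathcal M_d(L)$. For $g\in\mathcal G$ and $e\in\mathbb R^n$, set $y_j=0$ for $n-d<j\le n$, and

$$y_j=g(y_{j+1}+e_{j+1},\dots,y_{j+d}+e_{j+d}),\qquad j=n-d,\dots,0 .$$

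Define $F_g(e)=y_0$. The next lemma is a form of local stationarity with constants free of $d$.

**Lemma A.1.** *The function $F_g$ is bounded by $M$ and is $\bar L$-Lipschitz for the maximum norm. For $t>n$ and $u\in[0,1]$,*

$$\big|\mu_t-F_{m(u,\cdot)}(\varepsilon_{t-1},\dots,\varepsilon_{t-n})\big|\le\frac M{1-L}\Big(\Big|\frac tT-u\Big|+\frac nT\Big)+ML^k .$$

*Proof.* For two inputs $e,e'$, the largest difference $\delta$ between the corresponding $y_j$ satisfies $\delta\le L(\delta+\|e-e'\|_\infty)$. This gives the first claim.

For the second, let $\delta_j=|\mu_{t-j}-y_j|$ and $a=M(|t/T-u|+n/T)$. Then $\delta_j\le M$ for $j>n-d$, and $\delta_j\le a+L\max_{1\le i\le d}\delta_{j+i}$ otherwise. Backward induction yields $\delta_j\le a/(1-L)+ML^{\lfloor(n-j)/d\rfloor}$. ∎

We also use the standard inequality for exponential weights [8, Section 3.3]. Consider finitely many experts $e$, with prior weights $\pi(e)$ of sum at most one. Suppose that their forecasts $e_t$ and the outcomes $\tilde Y_t$ lie in $[-A,A]$. Let $\hat Y_t$ be the mean of the $e_t$ with weights proportional to $\pi(e)\exp\{-\sum_{s<t}(e_s-\tilde Y_s)^2/(8A^2)\}$. Then, for every outcome sequence and every expert,

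$$\sum_t(\hat Y_t-\tilde Y_t)^2\le\sum_t(e_t-\tilde Y_t)^2+8A^2\log\frac1{\pi(e)} .$$

We take $\tilde Y_t$ to be $Y_t$ clipped to $[-A,A]$, where $A\ge3M$. Its conditional mean given the past differs from $\mu_t$ by at most $\mathbb E\varepsilon_1^2/(A-M)$.

Because the inequality holds pathwise, it may be applied to a random expert. Suppose that the forecast $e_t$ of this expert is determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. The conditional variances then cancel in expectation, and we obtain

$$\sum_t\mathbb E(\hat Y_t-\mu_t)^2\le C\sum_t\big\{\mathbb E(e_t-\mu_t)^2+A^{-2}\big\}+CA^2\,\mathbb E\log\frac1{\pi(e)} . \tag{3}$$

### Aggregation over sparse corrections

Call $\mathcal N\subset\mathcal G$ a *$\theta$-cover* if $\log|\mathcal N|\le T^{2/3}$ and, for every $g\in\mathcal G$, there is $g'\in\mathcal N$ with

$$\nu^{\otimes n}\big(|F_g-F_{g'}|>\theta\big)\le\theta^5 .$$

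**Proposition A.1.** *Let $1/\log T\le\theta\le1/2$, and let $\mathcal N$ be a $\theta$-cover. There is a forecast with values in $[-3M,3M]$ and worst-case risk at most $C\theta^2$. Given $\mathcal N$ and $\theta$, its construction does not use $\nu$.*

*Proof.* Forecast zero up to time $n+2d$. This contributes at most $M^2\theta^2$ to the risk. Split the remaining times into at most $\lceil\log T\rceil$ intervals of length at most $\lceil T/\log T\rceil$. We restart the aggregation on each interval $\{t_0,\dots,t_1\}$.

*The experts.* Let $\mathcal W=C_0\theta\mathbb Z\cap[-2M,2M]$, where $C_0=C_0(L,M)$ is chosen below. An expert consists of a function $g'\in\mathcal N$ and a sequence $(w_t)_{t_0-d\le t\le t_1}$ in $\mathcal W$. It forecasts

$$e_t=g'(Y_{t-1}-w_{t-1},\dots,Y_{t-d}-w_{t-d})+w_t .$$

Its prior weight is $|\mathcal N|^{-1}\prod_t\pi_0(w_t)$, where $\pi_0(0)=1-\theta^5$ and $\pi_0(w)=\theta^5/|\mathcal W|$ for $w\neq0$.

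*A good random expert.* Let $g'\in\mathcal N$ correspond to $g=m(t_0/T,\cdot)$. Let $Y'_t=\mu'_t+\varepsilon_t$ be the autoregression with regression function $g'$, with the same initial values and the same errors as $Y$. Apply Lemma A.1 to both processes. For $C_0$ large enough, it gives

$$\mathbb P\big(|\mu_t-\mu'_t|\ge C_0\theta\big)\le\theta^5,\qquad t_0-d\le t\le t_1 .$$

Let $w_t$ be $\mu_t-\mu_t'$ rounded towards zero to a multiple of $C_0\theta$. It is determined by the errors before time $t$, and $\mathbb P(w_t\ne0)\le\theta^5$.

At all times in this range, $|Y_t-w_t-Y'_t|\le C_0\theta$. Hence (M3) gives $|e_t-\mu_t|\le2C_0\theta$ for $t_0\le t\le t_1$. Moreover,

$$\mathbb E\log\frac1{\pi(e)}\le T^{2/3}+C(t_1-t_0+d+1)\,\theta^5\log\frac1\theta .$$

Apply (3) with $A=3M/\theta$ and sum over the intervals. The risk is at most

$$C\big\{\theta^2+\theta^{-2}T^{-1/3}\log T+\theta^3\log(1/\theta)\big\}\le C\theta^2. \qquad∎$$

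## Appendix B: Construction of the coverings

### Sparse approximation on the discrete cube

For a function $f$ on $\{-1,1\}^N$ with the uniform measure, let $\hat f(S)$ denote its Fourier–Walsh coefficients. Let $x^{(j)}$ be $x$ with coordinate $j$ flipped, and put

$$I(f)=\sum_S|S|\hat f(S)^2=\frac14\sum_j\mathbb E\big(f(x)-f(x^{(j)})\big)^2 .$$

The next lemma is a variant of the results of [15], from which we take the idea of a random partition. We give a direct proof of the form that we need.

**Lemma B.1.** *Let $N,K\ge3$ and $f:\{-1,1\}^N\to\{0,1\}$. There is a polynomial $P$ of degree at most $K$, with at most $e^K$ monomials and coefficients in $[-1,1]$, such that*

$$\mathbb E(f-P)^2\le C\,I(f)\,\frac{\log(K\log N)}K+N^{-2},$$

*where $C$ is an absolute constant.*

*Proof.* Write $I=I(f)$, and define $h$ by $\hat h(S)=e^{-|S|/K}\hat f(S)$. The function $h$ is an average of translates of $f$, so $0\le h\le1$. Also, $\mathbb E(f-h)^2\le I/K$.

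For any function $\varphi$ on a cube, put

$$\mathcal S(\varphi)=\sum_S\hat\varphi(S)^2\log\frac{\mathbb E\varphi^2}{\hat\varphi(S)^2}.$$

For a set $B$ of coordinates, let $h_{B,z}$ be the restriction of $h$ obtained by fixing the other coordinates at $z$. Put $\mathcal S_B=\mathbb E_z\,\mathcal S(h_{B,z})$.

*Splitting a block.* We claim that, for disjoint $B$ and $B'$,

$$\mathcal S_{B\cup B'}\le\mathcal S_B+\mathcal S_{B'}+2\sum_S|S\cap(B\cup B')|\,\hat h(S)^2 . \tag{4}$$

By conditioning, we may assume that $B\cup B'$ contains all coordinates. For $A\subset B$, let $h_A(z)=\widehat{h_{B,z}}(A)$ and

$$a_A=\mathbb Eh_A^2=\sum_{S\cap B=A}\hat h(S)^2 .$$

Subadditivity of Shannon entropy bounds $\mathcal S(h)$ by $\sum_Aa_A\log(\mathbb Eh^2/a_A)$ plus the corresponding sum for $B'$.

Write $\operatorname{Ent}(Z)=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$, which is nonnegative. Then

$$\sum_Aa_A\log\frac{\mathbb Eh^2}{a_A}-\mathcal S_B=\sum_A\operatorname{Ent}(h_A^2)-\operatorname{Ent}\Big(\sum_Ah_A^2\Big)\le2\sum_S|S\cap B'|\,\hat h(S)^2 .$$

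The last step uses the logarithmic Sobolev inequality $\operatorname{Ent}(\varphi^2)\le2I(\varphi)$ of Gross [13]. Adding the same bound for $B'$ proves (4).

For a partition of the coordinates into $2^r$ blocks, $r$ rounds of (4) give

$$\mathcal S(h)\le\sum_B\mathcal S_B+2rI .$$

*Small blocks.* Fix $B$ and $z$, and put $w_S=\widehat{h_{B,z}}(S)^2$. Since $\sum_Sw_S\le1$,

$$\mathcal S(h_{B,z})\le\sum_{S\ne\emptyset}w_S+\sum_{S\ne\emptyset}w_S\log\frac1{w_S}.$$

We average over $z$ and sum over $B$. The first sum contributes at most $I$.

For singletons, we use $w\log(1/w)\le\sqrt w$. They contribute at most

$$\frac12\sum_j\mathbb E|h(x)-h(x^{(j)})|\le\frac12\sum_j\mathbb E|f(x)-f(x^{(j)})|=2I .$$

For $|S|\ge2$, we use $w\log(1/w)\le w\log(1/v)+v$ with $v=N^{-2|S|}$. These sets contribute at most

$$N^{-2}+2\log N\sum_S\hat h(S)^2\sum_B|S\cap B|\,\mathbf 1\{|S\cap B|\ge2\}.$$

Assign the coordinates to blocks independently and uniformly. The double sum then has expectation at most $2^{-r}\sum_S|S|^2\hat h(S)^2\le2^{-r}KI$. Taking $r=\lceil\log_2(K\log N)\rceil$, we conclude that

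$$\mathcal S(h)\le CI\log(K\log N)+N^{-2}.$$

*Truncation.* Let $P$ retain the terms of $h$ with $|S|\le K$ and $\hat h(S)^2>e^{-K}\mathbb Eh^2$. There are at most $e^K$ such terms, and $\mathbb E(h-P)^2\le(I+\mathcal S(h))/K$. ∎

### Covering in mean

Equip $(0,1)^n$ with Lebesgue measure. For a function $G$ on this cube, let $|d_jG|$ be the total variation measure of its section in coordinate $j$. Put

$$J(G)=\sum_{j=1}^n\mathbb E\int_0^1H(p)\,|d_jG|(p),$$

where the expectation is over the other coordinates. The passage to binary digits in the next proof goes back to [7].

**Lemma B.2.** *Let $J\ge T^{-1/10}$. Consider the functions $G:(0,1)^n\to[-2M,2M]$ with $J(G)\le J$ that depend only on the coordinates clipped to $[T^{-2},1-T^{-2}]$. They can be partitioned into at most $e^{\sqrt T}$ classes of $L^1$-diameter at most $CJ\ell/\log T$, where $C$ depends only on $M$.*

*Proof.* Let $U$ be uniform, and let $U^{(i)}$ be $U$ with its $i$th binary digit flipped. A point $p$ lies between $U$ and $U^{(i)}$ with probability at most $2\min(p,1-p,2^{-i})$. The sum of these bounds over $i$ is at most $10H(p)$.

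Let $b=\lceil3\log_2T\rceil$. For $T^{-2}\le p\le1-T^{-2}$, the sum over $i>b$ is at most $2H(p)/T$.

Integrate these bounds against $|d_jG|$. The mean absolute changes of $G$ under single digit flips then sum to at most $10J$. The digits beyond position $b$ contribute at most $2J/T$.

Let $G_b$ be the conditional expectation of $G$ given the first $b$ digits of each coordinate. Revealing the other digits one at a time shows that $\|G-G_b\|_1\le2J/T$. After adding dummy variables, we regard $G_b$ as a function on a cube of dimension $N=T^2$.

The indicators $f_a=\mathbf 1\{G_b>a\}$ satisfy

$$\int I(f_a)\,da=\frac14\sum_j\mathbb E|G_b(x)-G_b(x^{(j)})|\le3J .$$

Put $\zeta=J/\log T$ and $r=\lceil4M/\zeta\rceil+1$. By averaging, there is $a\in[-2M-\zeta,-2M)$ with $\zeta\sum_{i=0}^rI(f_{a+i\zeta})\le3J$. In addition,

$$\Big|G_b+2M-\zeta\sum_{i=0}^rf_{a+i\zeta}\Big|\le2\zeta .$$

Apply Lemma B.1 to each $f_{a+i\zeta}$ with $K=\frac13\log T$. Round the coefficients to multiples of $e^{-K}$, and call the resulting polynomials $P_i$. Rounding changes each polynomial by at most $e^{-K}$ in squared $L^2$-norm.

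For a $\{0,1\}$-valued $f$, we have $\mathbb P(f\ne\mathbf 1\{P>1/2\})\le4\mathbb E(f-P)^2$. Therefore

$$\Big\|G+2M-\zeta\sum_{i=0}^r\mathbf 1\{P_i>1/2\}\Big\|_1\le\frac{2J}T+2\zeta+\frac{CJ\ell}{\log T}+C\zeta(r+1)T^{-1/3}\le\frac{CJ\ell}{\log T}.$$

The logarithm of the number of possible lists $(P_0,\dots,P_r)$ is at most $C(r+1)e^KK\log T\le\sqrt T$. Classify the functions $G$ by their lists. ∎

### Covering in probability

A bound in mean and Markov's inequality would lose a power of the rate. The next lemma makes the exceptional set small at the cost of one further factor $\ell$.

**Lemma B.3.** *Let $4\le D\le T^2$ and $\Lambda\ge1/\log T$, and let $\bar p$ denote $p$ clipped to $[1/D,1-1/D]$. Let $\mathcal L$ be the class of functions $F:(0,1)^n\to[-M,M]$ with*

$$|F(p)-F(q)|\le\Lambda\max_j\varrho(\bar p_j,\bar q_j).$$

*There is a set of at most $e^{C\ell\sqrt T}$ functions such that every $F\in\mathcal L$ is within $C\Lambda\ell^2/\log T$ of one of them, outside a set of measure at most $\log^{-6}T$. The constant $C$ depends only on $M$.*

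*Proof.* Let $G$ be a difference of two members of $\mathcal L$. Almost everywhere, $\sum_jH(p_j)|\partial_jG(p)|\le2\Lambda$. The gradient of $G$ also vanishes almost everywhere on $\{G=0\}$. Hence

$$J(G)\le2\Lambda\,\mathbb P(G\ne0). \tag{5}$$

Let $\tau=C\Lambda\ell/\log T$ with $C$ large. We construct sets $\mathcal L_i\subset\mathcal L$ with $|\mathcal L_i|\le e^{i\sqrt T}$, and assign to each $F\in\mathcal L$ a centre $F_0\in\mathcal L_i$ such that

$$\mathbb P(|F-F_0|>i\tau)\le2^{-i}.$$

Start with $\mathcal L_0=\{0\}$. Given $F$ with centre $F_0\in\mathcal L_i$, put

$$F^*=\operatorname{median}(F_0,\ F-i\tau,\ F+i\tau).$$

This function lies between $F_0$ and $F$, and a median of $\Lambda$-Lipschitz functions is $\Lambda$-Lipschitz. Thus $F^*\in\mathcal L$. Moreover, $|F-F^*|\le i\tau$ and $\mathbb P(F^*\ne F_0)\le2^{-i}$.

By (5), Lemma B.2 applies to the differences $F^*-F_0$ with $J=2^{1-i}\Lambda$. For each centre, it splits the functions $F^*$ into at most $e^{\sqrt T}$ classes of $L^1$-diameter at most $2^{-i-1}\tau$. Let $\mathcal L_{i+1}$ contain one member of each class. Markov's inequality gives the required bound for $i+1$.

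We stop at $i=\lceil6\log_2\log T\rceil$. Up to that point, the condition $J\ge T^{-1/10}$ is satisfied. ∎

### Proof of Theorem 3.1(i)

Let $D=d\log^6T$ and $\Omega=[1/D,1-1/D]$. Fix $\Delta\in[1/\log T,1]$.

Consider the functions on $\Omega$ that are $(\Delta\log T)$-Lipschitz for $\varrho$ and have absolute value at most $\log T$ at $1/2$. The $\varrho$-length of $\Omega$ is $O(\ell)$. This class therefore contains a uniform $\Delta$-net $\mathcal Q$ with $\log|\mathcal Q|=O(\ell\log T)$.

For $\tilde Q\in\mathcal Q$ and $g\in\mathcal G$, the function

$$p\mapsto F_g\big(\tilde Q(\bar p_1),\dots,\tilde Q(\bar p_n)\big)$$

belongs to $\mathcal L$ with $\Lambda=\bar L\Delta\log T$. Lemma B.3 assigns an approximant to it. For each pair of a function $\tilde Q$ and an approximant that occurs in this way, select one $g$. The selected functions form a set $\mathcal N_\Delta$ that does not depend on $\nu$ and satisfies $\log|\mathcal N_\Delta|\le T^{2/3}$.

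Suppose now that $\Delta\ge\Delta_T(D)$. By (2), the function

$$p\mapsto\inf_{q\in\Omega}\{Q(q)+\Delta\,\varrho(p,q)\log T\}$$

lies between $Q-\Delta$ and $Q$ on $\Omega$. It is also $(\Delta\log T)$-Lipschitz. Hence some $\tilde Q\in\mathcal Q$ is within $2\Delta$ of $Q$ on $\Omega$.

Represent the errors as $Q(U_j)$ with independent uniform $U_j$. All $n$ of these uniforms lie in $\Omega$, except with probability $2n/D$. It follows that every $g\in\mathcal G$ has a representative $g'\in\mathcal N_\Delta$ with

$$\nu^{\otimes n}\big(|F_g-F_{g'}|>C_1\Delta\ell^2\big)\le2\log^{-6}T+\frac{2n}D\le\log^{-5}T,$$

where $C_1=C_1(L,M)\ge1$.

Put $\theta=C_1\Delta\ell^2$. If $\theta\le1/2$, then $\mathcal N_\Delta$ is a $\theta$-cover, and we use the forecast of Proposition A.1. Otherwise we forecast zero. In both cases the risk is at most $C\Delta^2\ell^4$.

Finally, aggregate these forecasts over the dyadic values $\Delta\in[1/\log T,1]$, with a uniform prior and $A=3M\log T$. By (3), this multiplies the best risk by a constant and adds $O(\log^{-2}T)$. Recall that $\Delta_T(D)\ge c/\log T$. If $\Delta_T(D)\le1$, some dyadic value therefore satisfies $\Delta_T(D)\le\Delta\le C\Delta_T(D)$, and the claim follows. If $\Delta_T(D)>1$, it follows because the forecast is bounded. ∎

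**Remark B.1.** Let $\nu$ have unbounded support. Suppose that $m$ satisfies (M1) and (M2), is continuously differentiable in $x$, and has $\sum_j|\partial_jm|\le L<1$ only for $\|x\|_\infty>K_1$.

Then (M3) holds on $O=\{\|x\|_\infty>K_1+2M/L\}$. For distances up to $2M/L$, this follows by integrating along a segment, and for larger distances it follows from (M1). By McShane's extension theorem and clipping, $m$ agrees on $[0,1]\times O$ with some $\tilde m\in\mathcal M_d(L)$.

Let $d\ge C\log T$, where $C$ may also depend on $K_1$. With probability at least $1-1/T$, every $X_t$ with $t>d$ contains a large error and lies in $O$. On this event, the process coincides with one that follows $\tilde m$ after time $d$. For that process, Lemma A.1 holds when $t>n+d$, which is all that Proposition A.1 uses. The risk bound of Theorem 3.1(i) therefore holds for $m$ as well.

## Appendix C: Lower bounds

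We may assume that forecasts take values in $[-M,M]$.

### Proof of Theorem 3.1(ii)

Put $D=d/(30\log T)$. Take a pair $p_1<p_2$ that is admissible in the definition of $\Delta_T(D)$, with $a=Q(p_1)<b=Q(p_2)$. Then

$$\mathbb P(\varepsilon_1\le a)\ge p_1,\qquad\mathbb P(\varepsilon_1\ge b)\ge1-p_2 .$$

We use only these two inequalities and the admissibility of the pair. By reflection, we may thus assume that $p:=1-p_1\le2/3$.

Since $H(s)\le(1-s)\log\{e/(1-s)\}$, the bound $\varrho(p_1,p_2)\le1/\log T$ implies

$$p_2-p_1\le\frac{4p\log(1/p)}{\log T},\qquad1-p_2\ge\frac pe .$$

Set $r=\lceil2\log T/\log(1/p)\rceil$ and $N=\lceil er/p\rceil$. Then

$$N\le\frac{12\log T}{p\log(1/p)}\le d,\qquad N(p_2-p_1)\le48,\qquad p^r\le T^{-2}.$$

Let $x_*=(a+b)/2$ and $\delta=\min\{M,L(b-a)/4\}$. The *label* of $x\in\mathbb R^d$ is $\lambda(x)=(\mathbf 1\{x_j>x_*\})_{j\le N}$. Attach independent fair signs $\omega_\lambda$ to the labels, and define

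$$m_\omega(x)=\omega_{\lambda(x)}\min\Big\{\delta,\ L\min_{j\le N}|x_j-x_*|\Big\}.$$

This function vanishes wherever the label changes, so it belongs to $\mathcal M_d(L)$. Take $X_1=0$ and fix $t>N$.

*The signal is often present.* Let $E$ be the event that none of $\varepsilon_{t-1},\dots,\varepsilon_{t-N}$ lies in $(a,b)$ and that at least $r$ of them are at least $b$.

The first requirement has probability at least $(1-p_2+p_1)^N\ge c$. Given that it holds, the count is binomial with mean at least the integer $r$. The count is then at least $r$ with probability at least $1/2$. Thus $\mathbb P(E)\ge c$.

Since $|Y_s-\varepsilon_s|\le(b-a)/4$ for all $s\ge1$, on $E$ we have $|m_\omega(X_t)|=\delta$, and $\lambda(X_t)$ has at least $r$ ones.

*Labels rarely repeat.* Fix $s<t$, and condition on $\omega$ and on the observations before time $t-N$. The equation $\lambda(X_t)=\lambda(X_s)$ prescribes the indicators at times $t-N,\dots,t-1$ recursively. At most one label is therefore compatible with it.

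Each indicator equals one with conditional probability at most $\mathbb P(\varepsilon_1>a)\le p$. A repetition with at least $r$ ones thus has probability at most $p^r\le T^{-2}$.

With probability at least $c-1/T$, therefore, the label of $X_t$ is new and $|m_\omega(X_t)|=\delta$. This event is determined by the observations before time $t$. On it, $\omega_{\lambda(X_t)}$ is conditionally a fair sign, because it has not yet entered the recursion. The Bayes risk at time $t$ is hence at least $c\delta^2$. Sum over $t>N$ and take the supremum over $p_1,p_2$. ∎

### Proof of Theorem 4.1

Start from a closed unit interval of positive mass, and repeatedly keep its heavier half. This gives a point $x_*$ with $\nu((x_*-\eta,x_*+\eta))\ge c\eta$ for all $0<\eta\le1$.

In case (a), put $\eta=\min\{1,M(1-1/L)\}$ and $A_t=M$. In case (b), put $\eta=C\sqrt{(\log T)/d}$ with $C$ large, and $A_t=M-2\eta t/d$. In both cases, $\min_{1\le t\le T}A_t\to M$, and

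$$L(A_{t-j}+A_{s-j}-2\eta)\ge A_t+A_s\qquad\text{for }d/2<j\le d. \tag{6}$$

Let $\kappa$ be the midpoint of $\mathbb P(\varepsilon_1\le x_*-\eta)$ and $\mathbb P(\varepsilon_1\le x_*+\eta)$.

Take independent fair signs $\omega_t$ for $1-d\le t\le T$, and set $z_t=A_t\omega_t$. For distinct $s,t\in\{1,\dots,T\}$, let

$$D_{ts}=\{j\in(d/2,d]:\ \omega_{t-j}=1,\ \omega_{s-j}=-1\}.$$

By the bounded differences inequality, all these sets have at least $d/16$ elements with probability at least $1-T^2e^{-cd}$. If this fails, take $m=0$.

Otherwise, let $V_t$ be the set of $x\in\mathbb R^d$ such that, for every $s\ne t$:

- a fraction less than $\kappa$ of the $j\in D_{ts}$ satisfy $x_j-z_{t-j}\le x_*-\eta$;
- a fraction greater than $\kappa$ of the $j\in D_{st}$ satisfy $x_j-z_{t-j}\le x_*+\eta$.

Let $x\in V_t$ and $y\in V_s$. Comparing the two fractions on $D_{ts}$ gives an index $j$ with

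$$x_j>A_{t-j}+x_*-\eta,\qquad y_j\le-A_{s-j}+x_*+\eta .$$

By (6), $L\|x-y\|_\infty\ge A_t+A_s\ge|z_t-z_s|$. The function that equals $z_t$ on $V_t$ is therefore well defined and $L$-Lipschitz. Extend it by McShane's theorem and clip it to $[-M,M]$. This gives $m\in\mathcal M_d(L)$.

Let $Z_t=z_t+\varepsilon_t$ for $1-d\le t\le T$, and start the process at $X_1=(Z_0,\dots,Z_{1-d})$. By Hoeffding's inequality, $(Z_{t-1},\dots,Z_{t-d})\in V_t$ for all $t$, except with probability $2T^2e^{-c\eta^2d}=o(1)$. On this event, $Y_t=Z_t$ and $m(X_t)=z_t$ for all $t$.

The sign $\omega_t$ is independent of $(Z_s)_{s<t}$. Hence every forecast has Bayes risk at least $\min_tA_t^2-o(1)$. ∎

### Proof of Theorem 4.2

Let $\sigma^2$ be the error variance and $k=\lfloor d/2\rfloor$. Let $(\omega_i)_{i\in\mathbb Z}$ be $2T$-periodic, with independent fair signs within a period. A *phase* is an element of $\mathbb Z/2T\mathbb Z$.

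*The regression function.* Let $I$ be a set of $k$ consecutive times, and let $a\ne b$ be phases. Define $[y]_{I,a,b}$ as the average of $\omega_{a+i}y_i$ over those $i\in I$ with $\omega_{a+i}\ne\omega_{b+i}$. Then $[y]_{I,b,a}=-[y]_{I,a,b}$.

By the bounded differences inequality, with probability $1-o(1)$ all these averages have at least $k/4$ terms. Fix such signs, and take $m=0$ for all other signs. Define

$$\Gamma_t(a)=\min\big\{[Y]_{I,a,b}:\ I\subset[t-d,t-1],\ b\ne a\big\},\qquad\phi(r)=\min\{M,L(r-\eta)_+\},$$

$$\mu_t=\sum_a\omega_{a+t}\,\phi(\Gamma_t(a)).$$

Here $\eta$ is a small positive constant, at most $\eta_0=M(L-1)/(2L)$. Reindexing by $a+t$ shows that $\mu_t=m(X_t)$ for a time-invariant function $m$.

Call $a$ *active* at time $t$ if $\Gamma_t(a)>\eta$. Windows at most $k$ steps apart share an interval $I$. By antisymmetry, distinct phases cannot be active at two such times.

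In particular, at most one summand of $m$ is nonzero at any point. Each summand is $L$-Lipschitz, so $m\in\mathcal M_d(L)$. Since $m$ is bounded and the errors are Gaussian, $X_t$ satisfies Doeblin's condition in $d$ steps. We work with its unique stationary version.

*Keeping a phase.* Call a sequence *$\gamma$-regular* on a time range if all its averages $[\,\cdot\,]_{I,a,b}$ within that range are at most $\gamma$ in absolute value. On a range of length $O(T)$, the errors fail to be $\gamma$-regular with probability $O(T^3e^{-c\gamma^2d})$.

Let $E_t$ be the event that, for some phase $a$, $\mu_i=M\omega_{a+i}$ for all $t-d\le i<t$. Since $\phi(M-\eta_0)=M$, this identity persists as long as the errors are $\eta_0$-regular. For $t_1=O(T)$, stationarity therefore gives

$$\mathbb P(E_1^c\cap E_{t_1})=\mathbb P(E_1\cap E_{t_1}^c)=O\big(T^3e^{-c\eta_0^2d}\big). \tag{7}$$

*Acquiring a phase.* Let $a$ be the phase that is active at some time in $[1-k,0]$, with $a=0$ if there is none. Put $\beta=4L\eta/(L-1)$, which is at most $M$ for small $\eta$.

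Let $\tilde{\mathbb P}$ be the law that leaves the past up to time $0$ unchanged and shifts the mean of $\varepsilon_i$ by $\beta\omega_{a+i}$ for $1\le i\le d$. Then $\mathbb E(d\tilde{\mathbb P}/d\mathbb P)^2=e^{d\beta^2/\sigma^2}$. Under $\tilde{\mathbb P}$, the variables

$$\tilde\varepsilon_i=\varepsilon_i-\beta\omega_{a+i}\mathbf 1\{1\le i\le d\}$$

are i.i.d. with law $\nu$.

Suppose that they are $\eta$-regular on $[1-k,t_1]$, and put $r_i=\omega_{a+i}(Y_i-\tilde\varepsilon_i)$. By the choice of $a$, we have $r_i\ge0$ on $[1-k,0]$.

If $r_i\ge0$ on $I=[t-k,t-1]$, then $[Y]_{I,b,a}\le\eta$ for all $b\ne a$. No other phase is then active at time $t$, and $\omega_{a+t}\mu_t\ge0$. By induction, $r_i\ge\beta$ on $[1,d]$. For $t>d$, the same induction gives

$$r_t\ge\phi\Big(\min_{1\le j\le d}r_{t-j}-\eta\Big)\ge\min\Big\{M,\ \frac{L+1}2\min_{1\le j\le d}r_{t-j}\Big\}.$$

Thus $E_{t_1}$ occurs if $t_1$ is a large enough multiple of $d$, depending on $\eta$. The Cauchy–Schwarz inequality and (7) now yield

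$$\mathbb P(E_1^c)\le\tilde{\mathbb P}(E_1^c\cap E_{t_1})+O\big(T^3e^{-c\eta^2d}\big)\le O\big(T^3e^{d\beta^2/\sigma^2-c\eta_0^2d}\big)^{1/2}+O\big(T^3e^{-c\eta^2d}\big).$$

This tends to zero if we first take $\eta$ small and then take the constant in $d\ge C\log T$ large.

*The risk.* With probability $1-o(1)$, there is now a phase $a$ such that $Y_t=Z_t^a:=M\omega_{a+t}+\varepsilon_t$ for all $1-d\le t\le T$.

Let the signs be random again. For fixed $a$, the signs $\omega_{a+t}$ in this range are independent. Hence the variables $\hat Y_t(Z^a)\,\omega_{a+t}$ are bounded martingale differences. By Azuma's inequality and a union bound, their averages are at most $T^{-1/3}$ for all $2T$ phases, with probability $1-o(1)$. The Bayes risk is therefore at least $M^2-o(1)$. ∎

## Appendix D: Remaining proofs

### Proof of Corollary 3.1

Put $W(D)=Q(1-1/D)-Q(1/D)$. Log-concavity implies that $\psi(y)=Q(1-e^{-y})$ and $y\mapsto-Q(e^{-y})$ are concave and increasing. For $p=1-e^{-y}\ge1/2$,

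$$H(p)Q'(p)\le(1+y)\psi'(y)\le C\{\psi(y)-\psi(\log\tfrac43)\}=C\{Q(p)-Q(\tfrac14)\}.$$

The left tail is treated in the same way. Together with (2), this gives

$$\frac{cW(D)}{\ell\log T}\le\Delta_T(D)\le\frac{CW(D)}{\log T},\qquad4\le D\le T^2 .$$

The function $y\mapsto W(e^y)$ is concave and vanishes at $\log2$. Hence $W(D^x)\le2xW(D)$ for $D\ge4$ and $x\ge1$. Consequently, $W(d)\le C\log T$, and both $W(d\log^6T)$ and $W(d/(30\log T))$ are within a factor $C\ell$ of $W(d)$.

It remains to check that $\mathbb E\max_{j\le d}|\varepsilon_j|\asymp W(d)$. Each of the events $\{\max_j\varepsilon_j\ge Q(1-1/d)\}$ and $\{\min_j\varepsilon_j\le Q(1/d)\}$ has probability at least $1/2$, which gives the lower bound. The upper bound follows by integrating

$$\mathbb P\Big(\max_{j\le d}|\varepsilon_j-Q(\tfrac12)|>2xW(d)\Big)\le2d^{1-x},\qquad x\ge1 .$$

The first claim now follows from Theorem 3.1.

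For the density proportional to $e^{-|x|^\alpha}$, we have $H(p)Q'(p)\asymp\log^{1/\alpha}\{1/\min(p,1-p)\}$. Thus $\Delta_T(D)\asymp(\log D)^{1/\alpha}/\log T$. For the uniform law, $\Delta_T(D)\asymp1/\log T$. When $d\ge\log^2T$, both values of $D$ in Theorem 3.1 satisfy $\log D\asymp\log d$. ∎

### Proof of Theorem 5.1

It is clear that (b) implies (c).

*(c) implies (a).* Theorem 4.1 with $d=\lfloor T^{3/4}\rfloor$ excludes $L\ge1$. Now take $d=\lfloor T^{1/2}\rfloor$ in Theorem 3.1(ii).

A jump of $Q$ would keep the lower bound away from zero. Suppose next that $Q(2p)-Q(p)\ge c$ along a sequence $p\to0$, and take $T=\lceil p^{-3}\rceil$. Then $\varrho(p,2p)\le C/\log T$ and $p\ge30(\log T)/d$. By (2), $\Delta_T(d/(30\log T))$ stays away from zero, which contradicts (c). The upper tail is handled in the same way.

*(a) implies (b).* Fix $\theta\in(0,1/2]$ and a small $\eta>0$. Choose $p_0<1/4$ such that both differences in (G) are at most $\eta$ for $p\le p_0$.

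Let $\Psi$ be the quantile function of the standard Laplace law, so that $\Psi'(p)=1/\min(p,1-p)$. Interpolate $Q$ linearly in the variable $\Psi$. As nodes, use $2^{-i}p_0$ and $1-2^{-i}p_0$ for $i\ge0$, together with a sufficiently fine finite grid in $[p_0,1-p_0]$.

The interpolant $\tilde Q$ satisfies $|\tilde Q-Q|\le\eta$. Its slope with respect to $\Psi$ is at most $2\eta$ outside $[p_0,1-p_0]$, and at most some constant $C_\eta$ everywhere.

For $g\in\mathcal G$, put $G(p)=F_g(\tilde Q(p_1),\dots,\tilde Q(p_n))$. Let $\bar G$ be its conditional expectation given the coordinates clipped to $[p_0,1-p_0]$.

Given the clipped coordinates, the overshoots of the others are independent standard exponentials on the scale $\Psi$. A product of standard exponential laws satisfies the Poincaré inequality $\operatorname{Var}\varphi\le4\,\mathbb E\|\nabla\varphi\|_2^2$; see [6]. Since $\|\nabla\varphi\|_2\le\|\nabla\varphi\|_1$, we obtain

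$$\|G-\bar G\|_2\le4\eta\bar L .$$

Next, let $\varphi$ be a function of one variable, and let $\bar\varphi$ replace it by its averages on the two tails. The jump of $\bar\varphi$ at $p_0$ is at most $p_0^{-1}\int_0^{p_0}p|\varphi'(p)|\,dp$, and similarly at $1-p_0$. Hence

$$\int H\,|d\bar\varphi|\le\frac1{p_0}\int_0^1\min(p,1-p)\,|\varphi'(p)|\,dp .$$

Averaging over other coordinates does not increase the expected weighted variation. Also, $\sum_j\min(p_j,1-p_j)|\partial_jG|\le C_\eta\bar L$ almost everywhere. Therefore $J(\bar G)\le C_\eta\bar L/p_0$, uniformly in $g$, $d$ and $T$.

Lemma B.2 partitions the functions $\bar G$ into at most $e^{\sqrt T}$ classes whose $L^1$-diameter tends to zero. If $g$ and $g'$ fall in the same class, then

$$\|F_g-F_{g'}\|_{L^1(\nu^{\otimes n})}\le10\eta\bar L+o(1).$$

For $\eta$ small and $T$ large, this is at most $\theta^6$. By Markov's inequality, one representative from each class gives a $\theta$-cover. Proposition A.1 then yields

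$$\limsup_{T\to\infty}\ \sup_{d\le T/\log^3T}R_{T,d}(L)\le C\theta^2,$$

and $\theta$ was arbitrary. ∎
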